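# Two-part codes match Bayes mixtures up to the logarithm of the dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much longer the best two-part code (one hypothesis, followed by the data encoded with it) can be than the Bayes mixture code. The minimum message length literature puts this overhead at about $\frac12\log d$ for $d$ parameters, using approximations that need a smooth prior and a nearly Gaussian likelihood. Our upper bounds hold for every prior and every sample size $n$. (A) For an arbitrary model, the overhead is at most $\log(1+nr_n)+3.5$, where $r_n$ is the Bayes risk of predicting the $n$-th observation. (B) For models of Hellinger dimension $d$, the worst case is $\log d+\log\log d+O(1)$. With bounded likelihood ratios it is $\frac12\log d+O(1)$. (C) No function of the number of parameters is a bound, even for exponential families. (D) In dimension $d$, any code can be replaced by a two-part code whose expected length is larger by $O(\log d)$ under every distribution of the model. Results (A) and (B) extend, with matching lower bounds, to codes that keep the $K$ best hypotheses.

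## 1. Introduction

Learning by compression selects hypotheses that allow short descriptions of the data. It underlies both minimum message length (MML; Wallace and Boulton, 1968) and minimum description length (MDL; Rissanen, 1978). Two kinds of description are central. Two-part codes commit to one hypothesis, while Bayes mixtures average over all of them.

Let $X=(X_1,\dots,X_n)$ be drawn independently from a density $p_\theta$, $\theta\in\Theta$, and write $P_\theta(x)=\prod_jp_\theta(x_j)$. Densities refer to a $\sigma$-finite measure and are jointly measurable. Unless stated otherwise, $\theta$ is drawn from a prior $\pi$ and $\mathbb E$ includes this draw. Logarithms are natural, and $z_\pm=\max(\pm z,0)$. The letter $C$ and the notation $O(\cdot)$ stand for absolute constants.

*Two-part codes.* A codebook is a countable family of hypotheses $\theta_c\in\Theta$ with weights $w_c>0$, $\sum_cw_c\le1$. A message names a hypothesis and then encodes the data with it. Its length is
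$$L_1(x)=\inf_c\big(-\log w_c-\log P_{\theta_c}(x)\big).\tag1$$
Minimizing the expected length over codebooks defines *strict MML* (Wallace and Boulton, 1975).

*Bayes mixtures.* Among all codes, the expected length is minimized by $-\log M(x)$, where $M(x)=\int P_\theta(x)\,\pi(d\theta)$. The *overhead* of committing to one hypothesis is
$$\Delta_1=\inf_{\text{codebooks}}\mathbb E\big[L_1(X)+\log M(X)\big].\tag2$$
It lies in $[0,\infty]$, because $e^{-L_1}$ integrates to at most one.

*Dimension.* Let $h^2(\theta,\theta')=1-\int\sqrt{p_\theta p_{\theta'}}$ be the squared Hellinger distance. A model has *dimension at most $d$* if every closed ball of radius $r$ in $(\Theta,h)$ is covered by at most $2^d$ closed balls of radius $r/2$. We always take $d\ge2$. For example, suppose $\Theta\subset\mathbb R^k$ and $h$ lies between a norm and $\kappa$ times that norm. A volume argument then bounds the dimension by $k\log_2(1+4\kappa)$. The definition requires neither smoothness nor common supports.

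**Related Work and Our Contribution.** The size of (2) is a basic question for MML, where it is written $I_1-I_0$. Wallace and Freeman (1987) and Wallace (2005) treat the prior as locally flat and the log-likelihood as quadratic. With the quantization bounds of Zador (1982), this gives for $d$ parameters
$$\Delta_1\approx\tfrac12\log(\pi d)-\gamma,\tag3$$
where $\gamma$ is Euler's constant. Exact solutions are known in special cases (Farr and Wallace, 2002; Dowty, 2013), and finding them is NP-hard in general (Farr and Wallace, 2002). The standard MDL constructions lose an amount linear in $d$, for a fixed regular model and $n\to\infty$ (Barron and Cover, 1991; Grünwald, 2007, Ch. 10). For a Gaussian mean, dithered quantization gives a bound linear in $d$ for all priors (Zamir and Feder, 1992).

The best general bound known to us comes from channel simulation. Applied to the posterior, the strong functional representation lemma of Li and El Gamal (2018) gives
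$$\Delta_1\le\log\big(1+I(\theta;X)\big)+O(1).\tag4$$
See Li (2026) for the optimal constant in that lemma. The mutual information in (4) can grow without limit with $n$ and with the spread of the prior. Hill et al. (2026) and Flamich et al. (2026) characterize the cost of simulating a channel, within a constant, by its *functional information*. For the posterior of a statistical model, that quantity still has to be bounded. To our knowledge, it has remained open whether anything like (3) holds uniformly over priors and sample sizes.

We answer this question by bounding the overhead through the error of predicting a single observation. The resulting worst-case values are:

| Class of models (all priors) | Worst-case $\Delta_1$ |
|---|---|
| dimension $d$, bounded likelihood ratios | $\frac12\log d+O(1)$ |
| dimension $d$ | $\log d+\log\log d+O(1)$ |
| exponential families with two parameters | unbounded |

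## 2. Truncated mixtures and random codebooks

We study (1) as the first member of the family
$$L_K(x)=-\log\sup_{|\mathcal K|\le K}\sum_{c\in\mathcal K}w_cP_{\theta_c}(x),\qquad K=1,2,\dots$$
The quantity $-L_K$ is a truncated variational free energy. Lücke and Forster (2019) used it to connect hard assignments ($K=1$) with the full likelihood of Gaussian mixtures. We need its variational form, which follows from Jensen's inequality. For every distribution $\alpha$ supported on at most $K$ indices,
$$-L_K(x)\ge\sum_c\alpha_c\log\frac{w_cP_{\theta_c}(x)}{\alpha_c}.\tag5$$

Define $\Delta_K$ as in (2), with $L_K$ in place of $L_1$. Let $H_K=\sum_{k\le K}1/k$, so that $H_K\ge\max\{1,\log(1+K)\}$. Finally, let
$$\iota=\log\frac{P_\theta(X)}{M(X)}.$$
The mean of $\iota$ is the mutual information in (4). The overhead can be bounded through the fluctuation of $\iota$ at fixed $\theta$, which is often much smaller.

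**Proposition 1**

For every measurable $g:\Theta\to\mathbb R$,
$$\Delta_K\le\log\Big(1+\frac{\mathbb E|\iota-g(\theta)|}{H_K}\Big)+\log(4e),\tag6$$
$$\Delta_1\le\tfrac12\log\Big(2\pi e\big(\mathbb E(\iota-g(\theta))^2+\tfrac{\pi^2}6\big)\Big)-\gamma.\tag7$$

**Proof**

Let $f$ be a positive probability density on $\mathbb R$. Draw a Poisson process $(T_c,\theta_c)$ on $(0,\infty)\times\Theta$ with intensity $dt\otimes\pi$, independently of $X$. Put
$$W_c=\frac{f(\log T_c-g(\theta_c))}{T_c},\qquad W=\sum_cW_c,\qquad w_c=\frac{W_c}W.$$
Campbell's formula gives $\mathbb EW=1$. Hence this is almost surely a codebook, and $\mathbb E\log W\le0$.

Fix $x$ with $0<M(x)<\infty$. Discard the points with $P_{\theta_c}(x)=0$, and multiply each remaining $T_c$ by $M(x)/P_{\theta_c}(x)$. The result is a Poisson process with intensity $ds\otimes\pi(\cdot\mid x)$. Its ordered times $S_1<S_2<\cdots$ therefore have unit rate, and its marks $\vartheta_k$ are posterior samples independent of the times.

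Set $\xi_k=\log(P_{\vartheta_k}(x)/M(x))-g(\vartheta_k)$. The codeword $c$ in position $k$ satisfies
$$\frac{w_cP_{\theta_c}(x)}{M(x)}=\frac{f(\log S_k+\xi_k)}{WS_k}.$$
Apply (5) to the first $K$ positions with $\alpha_k=1/(kH_K)$. This gives
$$L_K(x)+\log M(x)\le\log\frac W{H_K}+\sum_{k\le K}\alpha_k\Big(\log\frac{S_k}k-\log f(\log S_k+\xi_k)\Big).\tag8$$
When $x$ is drawn from $M$, each $\xi_k$ has the law of $\iota-g(\theta)$ and is independent of $S_k$.

For (6), let $B=\mathbb E|\iota-g(\theta)|<\infty$, $b=B+2H_K$ and $f(u)=e^{-|u|/b}/(2b)$. Jensen's inequality gives $\mathbb E\log(S_k/k)\le0$, and
$$\mathbb E|\log S_k|\le\mathbb E\log(1+S_k)+\mathbb E(\log S_1)_-\le\log(1+k)+1\le2H_K.$$
The right side of (8) thus has mean at most $\log(2b/H_K)+1$, which is at most the right side of (6).

For (7), let $f$ be the normal density with mean $-\gamma$ and variance $\mathbb E\xi_1^2+\pi^2/6$. Since $\log S_1$ has mean $-\gamma$ and variance $\pi^2/6$, the right side of (8) has mean at most that of (7).

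In both cases, some realization of the codebook is at least as good as the average. □

The Poisson process is that of Li and El Gamal (2018). Exploiting the concentration of $\iota$ is also known in channel simulation (Sriramu and Wagner, 2024), and the case $K=1$ can be derived, up to constants, from Hill et al. (2026). The remaining task is to control the fluctuation without knowing anything about the prior.

## 3. Two-part codes and learning curves

Let $M(x_n\mid x_{<n})$ be the Bayes predictive density, and put
$$U=\log\frac{p_\theta(X_n)}{M(X_n\mid X_{<n})},\qquad r_n=\mathbb EU,\qquad D=nr_n,\qquad V=n\,\mathbb EU^2.$$
The sequence $r_n$ is the Bayesian learning curve for logarithmic loss, and $I(\theta;X)=r_1+\dots+r_n$ (e.g., Haussler and Opper, 1997).

We will use $\phi(u)=e^{-u}-1+u\ge0$. The ratio $\phi(u)/u^2=\int_0^1(1-s)e^{-su}ds$ is decreasing, and $\phi$ is increasing on $[0,\infty)$. It follows that
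$$u_-^2\le2\phi(u),\qquad\min(u,1)^2\le e\,\phi(u),\qquad(u-1)_+\le\phi(u).\tag9$$
Any variable $Y$ with $\mathbb Ee^{-Y}\le1$ has an integrable negative part and satisfies $0\le\mathbb E\phi(Y)\le\mathbb EY$. This applies to $U$.

**Proposition 2**

If $D<\infty$, then $g(\theta)=\mathbb E[\iota\mid\theta]$ is almost surely finite, and
$$\mathbb E|\iota-g(\theta)|\le\sqrt{eD}+2D,\qquad\mathbb E(\iota-g(\theta))^2\le V.$$

**Proof**

Define $\iota_{-j}$ like $\iota$, but for the sample without $X_j$. Each $U_j=\iota-\iota_{-j}$ has the law of $U$ and is integrable.

Let $X'$ be an independent copy of $X$ given $\theta$. Exchanging one coordinate at a time gives $\mathbb E|\iota(X)-\iota(X')|\le2n\,\mathbb E|U|<\infty$. So, for almost every $\theta$, both $\iota$ and $\iota_{-j}$ are integrable under $P_\theta$.

Let $\mathbb E_j$ denote expectation given $\theta,X_1,\dots,X_j$. The observations are independent given $\theta$, and $\iota_{-j}$ does not involve $X_j$. Hence $(\mathbb E_j-\mathbb E_{j-1})\iota_{-j}=0$, and
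$$\iota-g(\theta)=\sum_{j=1}^n(\mathbb E_j-\mathbb E_{j-1})U_j.\tag{10}$$
For any square-integrable $Y_j$, the terms $(\mathbb E_j-\mathbb E_{j-1})Y_j$ are orthogonal and have second moments at most $\mathbb EY_j^2$. Taking $Y_j=U_j$ proves the second claim. This is the martingale form of the inequality of Efron and Stein (1981).

For the first claim, insert $U_j=\min(U_j,1)+(U_j-1)_+$ into (10). By (9) and orthogonality, the first parts contribute a sum with second moment at most $eD$. By (9) and the triangle inequality, the second parts contribute a sum with absolute mean at most $2D$. □

**Corollary 1**

For every model, prior, $n$ and $K$,
$$\Delta_K\le\log\Big(1+\frac{\min\{D,\sqrt V\}}{H_K}\Big)+3.5.$$

**Proof**

Combine (6) with Prop. 2, using $\sqrt{eD}+2D\le1+3D$ and $\log(12e)<3.5$. □

Both $D$ and $V$ still depend on the prior. We now show that any good predictor bounds them for all priors at once. For $D$ this is just Bayes optimality. For $V$ it needs an argument, because the Bayes predictor does not minimize the second moment.

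**Proposition 3**

Let $q(x_n\mid x_{<n})$ be any conditional density, and let $Z=\log\big(p_\theta(X_n)/q(X_n\mid X_{<n})\big)$. Then $\mathbb EU\le\mathbb EZ$, and
$$\mathbb EU^2\le4\,\mathbb EZ+2\,\mathbb EZ_+^2\le4(\mathbb Ee^Z-1).$$

**Proof**

We may assume $\mathbb EZ<\infty$. Put $Y=Z-U$. Given $X_{<n}$, the observation $X_n$ has density $M(\cdot\mid X_{<n})$, so $\mathbb Ee^{-Y}\le1$. Thus $\mathbb EY\ge0$, which is the first claim.

By (9), $\mathbb EY_-^2\le2\,\mathbb EY$ and $\mathbb EU_-^2\le2\,\mathbb EU$. Since $U_+\le Z_++Y_-$,
$$\mathbb EU^2\le2\,\mathbb EZ_+^2+4\,\mathbb EY+2\,\mathbb EU\le2\,\mathbb EZ_+^2+4\,\mathbb EZ.$$
The last claim follows from $z+z_+^2/2\le e^z-1$. □

A predictor may ignore the first observation, so $r_n$ is nonincreasing and $D\le I(\theta;X)$. Corollary 1 therefore implies (4). Where (4) pays for the whole area under the learning curve, Corollary 1 uses only its last value.

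To pass to the dimension, we use a classical theorem (Le Cam, 1973; Birgé, 1983, 2006). If a model has dimension at most $d$, then for each $t\ge0$ there is an estimator $\hat\theta_t$, based on $t$ observations and taking finitely many values in $\Theta$, such that
$$\sup_\theta\mathbb E_\theta\,h^2(\theta,\hat\theta_t)\le\frac{Cd}{t+1}.\tag{11}$$
We also use that, for samples of size $s$ and any $\theta,b\in\Theta$,
$$P_\theta\big(P_\theta(X)>4P_b(X)\big)\le4\int\big(\sqrt{P_\theta}-\sqrt{P_b}\big)^2\le8s\,h^2(\theta,b).\tag{12}$$

**Proposition 4**

Let the model have dimension at most $d$. The following hold for every prior, $n$ and $K$.

(A) $D\le Cd\log d$, and hence $\Delta_K\le\log(1+d\log d/H_K)+C$.

(B) If $p_\theta\le e^\beta p_{\theta'}$ for all $\theta,\theta'$, where $\beta\ge1$, then $V\le C\beta^2d$. Hence $\Delta_K\le\log(1+\beta\sqrt d/H_K)+C$.

**Proof**

(A) Let $s=\lceil n/2\rceil$ and $t=n-s$. Split $X$ into its first $t$ observations $X'$ and its last $s$ observations $X''$. Let $Q$ be any sub-probability density for $X''$, which may depend on $X'$. Monotonicity of the learning curve and optimality of the Bayes mixture give
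$$D\le2\sum_{j=t+1}^nr_j=2\,\mathbb E\log\frac{P_\theta(X'')}{M(X''\mid X')}\le2\,\mathbb E\log\frac{P_\theta(X'')}{Q(X'')}.\tag{13}$$

For integers $k,\ell\ge0$, cover the ball of radius $2^k/\sqrt s$ around $\hat\theta_t(X')$ by at most $2^{d(k+\ell)}$ balls of radius $2^{-\ell}/\sqrt s$. Let $\mathcal N_{k,\ell}$ be the set of their centers, and put
$$Q=\sum_{k,\ell\ge0}2^{-(d+1)(k+\ell)-2}\sum_{b\in\mathcal N_{k,\ell}}P_b.$$
Its total mass is at most one.

Fix $\theta$ and $X'$. Let $k\ge0$ be the least integer with $\sqrt s\,h(\theta,\hat\theta_t)\le2^k$. For each $\ell$, some $b\in\mathcal N_{k,\ell}$ lies within $2^{-\ell}/\sqrt s$ of $\theta$. By (12),
$$P_\theta\Big(\log_2\frac{P_\theta(X'')}{Q(X'')}>(d+1)(k+\ell)+4\Big)\le8\cdot4^{-\ell}.$$
Summing these tails bounds the conditional mean of the logarithm by $Cd(k+1)$. Since $s\le t+1$, (11) and Jensen's inequality give
$$\mathbb Ek\le1+\tfrac12\log_2\big(1+s\,\mathbb Eh^2(\theta,\hat\theta_t)\big)\le C\log d.$$
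Now (13) gives $D\le Cd\log d$.

(B) Apply Prop. 3 with $q=p_{\hat\theta_{n-1}}$. All densities have the same support. Thus $|Z|\le\beta$, $\mathbb EZ=\mathbb E\phi(Z)$ and $\mathbb E(1-e^{-Z/2})^2=2\,\mathbb Eh^2(\theta,\hat\theta_{n-1})$. For $z\le\beta$ we have
$$\phi(z)+z_+^2\le C\beta^2(1-e^{-z/2})^2.$$
Indeed, the ratio of the left side to $(1-e^{-z/2})^2$ is bounded on $(-\infty,1]$. On $[1,\beta]$ the left side is at most $2\beta^2$ and $1-e^{-z/2}$ is bounded away from zero. So (11) gives $\mathbb EU^2\le C\beta^2d/n$.

In both cases, Corollary 1 gives the bound on $\Delta_K$. □

## 4. Applications to MML and MDL

For two standard models of MML, the constants can be made explicit. Neither model has bounded likelihood ratios.

**Corollary 2**

The following hold for every prior and every sample size.

(A) For linear regression with a fixed design of rank $d$ and Gaussian noise of known variance,
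$$\Delta_1\le\tfrac12\log\big(2\pi e(d+\pi^2/6)\big)-\gamma.$$

(B) For the multinomial model on $d+1$ letters,
$$\Delta_1\le\tfrac12\log\big(2\pi e(4d+\pi^2/6)\big)-\gamma.$$

**Proof**

(A) Scale the noise to unit variance and treat the response vector $X\sim\mathcal N(A\theta,I)$ as one observation. Differentiation gives $\nabla_x\iota=A\theta-\mathbb E[A\theta\mid X=x]$. The mean squared error of the posterior mean is at most that of the least squares fit, which is $d$. The Gaussian Poincaré inequality $\operatorname{Var}F\le\mathbb E\|\nabla F\|^2$, applied at fixed $\theta$, gives $\mathbb E\operatorname{Var}(\iota\mid\theta)\le d$. Now apply (7).

(B) Let $N_a$ count the letter $a$ among the first $n-1$ observations, and use Laplace's rule $q(a)=(N_a+1)/(n+d)$. For $\theta_a>0$, the binomial distribution satisfies $\mathbb E_\theta(N_a+1)^{-1}\le1/(n\theta_a)$. Therefore
$$\mathbb E_\theta e^Z=\sum_a\theta_a^2\,\mathbb E_\theta\frac{n+d}{N_a+1}\le1+\frac dn.$$
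Prop. 3 gives $V\le4d$. Now apply Prop. 2 and (7). □

For large $d$, the bound in (A) exceeds the flat-prior approximation (3) by less than $0.85$ nats. For the binomial model, (B) gives $\Delta_1<1.71$.

In MDL there need not be a prior, and codes are compared at each $\theta$ separately. Because Prop. 4 holds for all priors, it also yields a result of this kind. The proof covers the model greedily, applying Prop. 4 to the parameters that are not yet served.

**Proposition 5**

Let the model have dimension at most $d$. Let $Q$ be any probability density for $n$ observations, and put $\rho(\theta)=\mathrm{KL}(P_\theta\|Q)$. There is a single deterministic codebook such that, for every $\theta\in\Theta$,
$$\mathbb E_\theta\big[L_1(X)+\log P_\theta(X)\big]\le\rho(\theta)+3\log(d\log d)+C.$$

**Proof**

*Discretization.* Let $\varepsilon=d^{-2}/\sqrt n$. Take a maximal set with pairwise distances above $\varepsilon$. Partition $\Theta$ into cells by assigning each parameter to a point of this set within distance $\varepsilon$. From each cell on which $\inf\rho<\infty$, choose a representative $a$ with $\rho(a)\le\inf\rho+1$.

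The set $\mathcal A$ of representatives is finite. Each $\theta$ with $\rho(\theta)<\infty$ has a representative with $h(\theta,a)\le2\varepsilon$ and $\rho(a)\le\rho(\theta)+1$. By repeated halving, a ball of radius $R$ contains at most $(4+4R/\varepsilon)^d$ representatives.

Sort $\mathcal A$ by distance from $\hat\theta_n(X)$, breaking ties in a fixed order, and let $\kappa$ be the rank of $a$. By (11), $\mathbb E_a\kappa^{1/d}\le Cd^3$. Moreover,
$$(2\log\kappa-B)_+\le2d\,\kappa^{1/d}e^{-B/(2d)}.$$
We can therefore fix $B=O(d\log d)$, with $B\ge d$, such that $\mathbb E_a(2\log\kappa-B)_+\le1$ for all $a$.

*A lower tail bound.* For nonempty $\mathcal U\subseteq\mathcal A$, put $Z_{\mathcal U}=\sum_{a\in\mathcal U}e^{-\rho(a)}$ and use the prior $e^{-\rho(a)}/Z_{\mathcal U}$ on $\mathcal U$. For any sub-probability density $e^{-L}$, let
$$\xi=L(X)+\log P_a(X)-\rho(a).$$
Since $\sum_a\kappa^{-2}\le2$ for each $x$, we have $\mathbb E[e^{-\xi}\kappa^{-2}]\le2/Z_{\mathcal U}$. So $Y=\log(Z_{\mathcal U}/2)-\xi-2\log\kappa$ satisfies $\mathbb EY_+\le\mathbb Ee^Y\le1$. It follows that
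$$\mathbb E(\log Z_{\mathcal U}-B-\xi)_+\le1+\log2+1\le3.\tag{14}$$
For $e^{-L}=Q$ we have $\mathbb E\xi=0$. Hence $\log Z_{\mathcal A}\le B+3$.

*Greedy covering.* Start with $\mathcal U=\mathcal A$ and repeat the following while $Z_{\mathcal U}>1$. The Bayes mixture is at least as good as $Q$ on average. Prop. 4(A) therefore gives a codebook whose length $L=L_1$ satisfies $\mathbb E\xi\le\Gamma$, where $\Gamma=\log(d\log d)+C$.

Put $\zeta=(\xi+B)_+$, with $\zeta=0$ where $P_a$ vanishes. By (14), $\mathbb E\zeta\le B+\Gamma+3$. Say that the codebook *serves* $a$ if $\mathbb E_a\zeta\le B+\Gamma+4$. By Markov's inequality, the served points have prior mass at least $1/(B+\Gamma+4)$. Remove them from $\mathcal U$.

After $O(B^2)$ rounds we have $Z_{\mathcal U}\le1$. The weights $e^{-\rho(a)}$ then form a codebook with $\xi\le0$, which serves all remaining points.

*A reserve codebook.* For each $a\in\mathcal A$ and $\ell\ge0$, cover the ball of radius $2\varepsilon$ around $a$ by at most $2^{d\ell}$ balls of radius $2^{1-\ell}\varepsilon$. For $\ell=0$, use $a$ itself as the center. Give each center the weight $e^{-\rho(a)-B-3}\,2^{-(d+1)\ell-1}$. These weights sum to at most one.

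We now have $T=O(B^2)$ codebooks. The final codebook is their union, with all weights divided by $T$.

*Evaluation.* Fix $\theta$ with $\rho(\theta)<\infty$ and representative $a$. Let $\zeta$ belong to a codebook that serves $a$. Let $b_\ell$ be a reserve center for $a$ that covers $\theta$ at level $\ell$, so that $b_0=a$. Let $\ell^*$ be the first level with $P_\theta(X)\le4P_{b_\ell}(X)$. By (12),
$$P_\theta(\ell^*>\ell)\le32\,d^{-4}4^{-\ell}.$$

For the final codebook, put $\Xi=L_1(X)+\log P_\theta(X)-\rho(a)-\log T$. The reserve gives $\Xi\le B+(d+1)\ell^*+6$. If $\ell^*=0$, the serving codebook also gives $\Xi\le\zeta-B+2$. Together,
$$\Xi\le\min(\zeta,2B)-B+6+\mathbf 1\{\ell^*>0\}\big(2B+(d+1)\ell^*\big).$$
The last term has mean $O(1)$. The total variation distance between $P_\theta$ and $P_a$ is at most $\sqrt{2n}\,h(\theta,a)\le3d^{-2}$. Therefore
$$\mathbb E_\theta\min(\zeta,2B)\le\mathbb E_a\zeta+6Bd^{-2}\le B+\Gamma+O(1).$$
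Thus $\mathbb E_\theta\Xi\le\Gamma+O(1)$. Since $\log T\le2\log(d\log d)+O(1)$, the claim follows. □

In particular, two-part codes attain the minimax expected redundancy of the model within an additive $O(\log d)$, at every sample size.

## 5. Verification of tightness

A lower bound must cover every codebook, including those with hypotheses outside the support of the prior. The following criterion does so. It is related to the converse bounds for channel simulation of Li and El Gamal (2018) and Flamich et al. (2026).

**Proposition 6**

Let $G$ be a measurable set of samples, and let $\eta>0$. Suppose that for all $\theta\in\Theta$ and $u>0$,
$$M\big(x\in G:\ P_\theta(x)>uM(x)\big)\le\eta/u.\tag{15}$$
Then
$$\Delta_K\ge M(G)\log\frac1{\eta H_K}-4.$$
Condition (15) holds for the whole sample space if, under every $P_\theta$, the variable $\iota$ falls into each interval $(t,t+1]$ with probability at most $\eta/2$.

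**Proof**

Fix a codebook. Let $A_c=w_cP_{\theta_c}(X)/M(X)$, and let $S$ be the sum of the $K$ largest $A_c$. By (15),
$$\nu(u):=\mathbb E\big[\mathbf 1_G\,\#\{c:A_c>u\}\big]\le\eta/u.$$
We have
$$S\le\eta+\sum_c\big(\min(A_c,\eta)-\eta/K\big)_++\sum_cA_c\mathbf 1\{A_c>\eta\}.$$
Multiplied by $\mathbf 1_G$, the first sum has mean $\int_{\eta/K}^\eta\nu(u)\,du\le\eta\log K$. For the second sum,
$$\mathbb E\Big[\mathbf 1_G\sum_c\sqrt{A_c}\,\mathbf 1\{A_c>\eta\}\Big]=\sqrt\eta\,\nu(\eta)+\int_\eta^\infty\frac{\nu(u)}{2\sqrt u}\,du\le2\sqrt\eta.$$
Subadditivity and concavity of the square root give $\mathbb E[\mathbf 1_G\sqrt S]\le4\sqrt{\eta H_K}$. Also $\mathbb ES\le1$.

Write $m=M(G)$. Jensen's inequality, applied on $G$ and on its complement, yields
$$\mathbb E\log S\le2m\log\frac{4\sqrt{\eta H_K}}m+(1-m)\log\frac1{1-m}\le m\log(\eta H_K)+4.$$
As $L_K+\log M=-\log S$, this proves the bound.

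For the last claim, the left side of (15) equals $\mathbb E_\theta[e^{-\iota};\iota>\log u]$. This is at most $\frac\eta{2u}\sum_{k\ge0}e^{-k}\le\eta/u$. □

The first model below reveals a prefix of random length, as in an example of Braverman and Garg (2014). It also reveals scattered single bits. These stretch the Hellinger geometry so that $d\log d$ bits fit into dimension $O(d)$.

**Proposition 7**

Let $d\ge2$ be an integer.

(A) Put $N=\lfloor d\log d\rfloor$. For every $n$ there is a finite model whose uniform prior has $D\le N$ and $\Delta_K\ge\log(N/H_K)-C$ for all $K$. If $n\ge d$, its dimension is at most $Cd$.

(B) For every $n\ge d$ there is a finite model of dimension at most $d$, with likelihood ratios at most $3$, whose uniform prior has $\Delta_K\ge\log(\sqrt d/H_K)-C$ for all $K$.

**Proof**

(A) Let $\Theta=\{0,1\}^N$. For $1\le b\le N$, put $a_b=e^{(N-b)/d}/d$, so that $1/d\le a_b\le1$. An observation consists of a random set of positions, drawn independently of $\theta$, and the bits of $\theta$ at these positions. The set is the union of two independent parts:

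- a prefix $\{1,\dots,S\}$, where $\Pr(S<b)=(b/(N+1))^{1/n}$ for $b=0,\dots,N+1$;
- a scattered set that contains each $b$ independently with probability $1-e^{-a_b/n}$.

The longest of the $n$ prefixes has a length $S^*$ that is uniform on $\{0,\dots,N\}$. Position $b$ is missed by all scattered sets with probability $e^{-a_b}\ge1/e$, independently over $b$. Let $R_s$ count the missed positions above $s$. Under every $P_\theta$,
$$\iota=(N-R_{S^*})\log2.$$

As $s$ decreases from $N$ to $0$, the count $R_s$ has independent increments in $\{0,1\}$, each equal to one with probability at least $1/e$. So it takes any given value at most $e$ times in expectation. Each value of $\iota$ therefore has probability at most $e/(N+1)$, and Prop. 6 applies with $\eta=C/N$.

The variable $U_j$ equals $\log2$ times the number of bits revealed by observation $j$ alone. Hence $D=\mathbb E\sum_jU_j\le N$. The dimension is bounded in Suppl. A.

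(B) Let $\Theta=\{0,1\}^d$. A model with $2^d$ points has dimension at most $d$. An observation is blank with probability $1-d/n$. Otherwise it consists of a uniform position $b$ and the bit $\theta_b$, flipped with probability $1/4$. All likelihood ratios are at most $3$.

Let $J$ count the positions that are observed exactly once. Then $\mathbb EJ=d(1-1/n)^{n-1}\ge d/e$. Deleting an observation changes $J$ by at most one, and only if the observation is not blank. The Efron–Stein argument of Prop. 2 gives $\operatorname{Var}J\le d$. Hence $J\ge d/(2e)$ except with probability $O(1/d)$.

Condition on the observed positions and on all flips other than those of the $J$ single observations. Then $\iota$ is a constant plus $\log3$ times a $\mathrm{Binomial}(J,3/4)$ variable, whose atoms have size $O(J^{-1/2})$. Prop. 6 therefore applies with $\eta=C/\sqrt d$. □

**Corollary 3**

Let $n\ge d\ge2$ and $K\ge1$. The supremum of $\Delta_K$ over all models of dimension at most $d$ and all priors is
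$$\log\Big(1+\frac{d\log d}{H_K}\Big)+O(1).$$
If likelihood ratios are restricted to be at most $3$, the supremum is
$$\log\Big(1+\frac{\sqrt d}{H_K}\Big)+O(1).$$

**Proof**

The upper bounds are Prop. 4. For the lower bounds, apply Prop. 7 with $d$ reduced by a constant factor and rounded. Then use $\Delta_K\ge0$ and $\log(1+z)\le(\log z)_++\log2$. For bounded $d$, the inequality $\Delta_K\ge0$ suffices. □

Prop. 7(A) also shows that the dependence on $D$ in Corollary 1 is optimal for every $n$, up to the additive constant.

## 6. Conclusion

Committing to a single hypothesis costs only the logarithm of the dimension, uniformly over priors and sample sizes. Up to a constant, the classical approximation (3) is a valid upper bound for Gaussian regression and multinomials. Its coefficient $\frac12$ is also correct for models with bounded likelihood ratios. Without that restriction, the worst case is $\log d+\log\log d+O(1)$. The dimension cannot in general be replaced by a count of parameters (Suppl. B).

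Keeping several hypotheses helps only slowly. By Corollary 3, a constant worst-case overhead requires $K=e^{\Theta(\sqrt d)}$ with bounded likelihood ratios, and $K=d^{\Theta(d)}$ in general.

Our results concern expected lengths and the existence of codebooks, not individual sequences or efficient search. For the comparison at every $\theta$, the order $\log d$ in Prop. 5 is optimal, as the choice $Q=M$ in Prop. 7(A) shows. The best coefficient there lies between $1$ and $3$, and we have not determined it.

## References

Barron, A.R., Cover, T.M., 1991. Minimum complexity density estimation. IEEE Trans. Inf. Theory 37.

Birgé, L., 1983. Approximation dans les espaces métriques et théorie de l'estimation. Z. Wahrsch. Verw. Gebiete 65.

Birgé, L., 2006. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. Ann. Inst. H. Poincaré Probab. Statist. 42.

Braverman, M., Garg, A., 2014. Public vs private coin in bounded-round information. ICALP.

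Cox, D.R., 1958. Some problems connected with statistical inference. Ann. Math. Statist. 29.

Dowty, J.G., 2013. SMML estimators for exponential families with continuous sufficient statistics. arXiv:1302.0581.

Efron, B., Stein, C., 1981. The jackknife estimate of variance. Ann. Statist. 9.

Farr, G.E., Wallace, C.S., 2002. The complexity of strict minimum message length inference. Computer Journal 45.

Flamich, G., Hill, S., Alajaji, F., Linder, T., 2026. Functional information, optimal channel simulation and lossy source coding. arXiv:2611.20279.

Grünwald, P.D., 2007. The Minimum Description Length Principle. MIT Press.

Haussler, D., Opper, M., 1997. Mutual information, metric entropy and cumulative relative entropy risk. Ann. Statist. 25.

Hill, S., Alajaji, F., Linder, T., Flamich, G., 2026. Rejection sampling is optimal for relative entropy coding. arXiv:2604.23076.

Le Cam, L., 1973. Convergence of estimates under dimensionality restrictions. Ann. Statist. 1.

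Li, C.T., 2026. The optimal constant for one-shot channel simulation and strong functional representation lemma. arXiv:2611.13397.

Li, C.T., El Gamal, A., 2018. Strong functional representation lemma and applications to coding theorems. IEEE Trans. Inf. Theory 64.

Lücke, J., Forster, D., 2019. $k$-means as a variational EM approximation of Gaussian mixture models. Pattern Recognition Letters 125.

Rissanen, J., 1978. Modeling by shortest data description. Automatica 14.

Sriramu, S.M., Wagner, A.B., 2024. Optimal redundancy in exact channel synthesis. ISIT.

Wallace, C.S., 2005. Statistical and Inductive Inference by Minimum Message Length. Springer.

Wallace, C.S., Boulton, D.M., 1968. An information measure for classification. Computer Journal 11.

Wallace, C.S., Boulton, D.M., 1975. An invariant Bayes method for point estimation. Classification Society Bulletin 3.

Wallace, C.S., Freeman, P.R., 1987. Estimation and inference by compact coding. J. R. Statist. Soc. B 49.

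Zador, P.L., 1982. Asymptotic quantization error of continuous signals and the quantization dimension. IEEE Trans. Inf. Theory 28.

Zamir, R., Feder, M., 1992. On universal quantization by randomized uniform/lattice quantizers. IEEE Trans. Inf. Theory 38.

# Supplement

## A. Dimension of the model in Proposition 7(A)

Let $\theta\ne\theta'$ differ exactly on the set $F$, and put $b_0=\min F$. Their affinity $\int\sqrt{p_\theta p_{\theta'}}$ is the probability that one observation misses $F$. Thus
$$h^2(\theta,\theta')=1-e^{-\delta/n},\qquad\delta=\log\frac{N+1}{b_0}+\sum_{b\in F}a_b.$$

We first show that $\delta\le C_1d\,a_{b_0}$ for an absolute constant $C_1$. The sum is bounded by a geometric series, and so by $2d\,a_{b_0}$. If $b_0>N/2$, the logarithm is at most $\log2\le d\,a_{b_0}$. Otherwise $d\,a_{b_0}\ge e^{N/(2d)}\ge\sqrt{d/e}$, while the logarithm is at most $\log(N+1)=O(\sqrt d)$.

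For $n\ge d$ it follows that $\delta/n\le C_1$. Hence $\delta/C_2\le nh^2\le\delta$ for an absolute constant $C_2$.

Consider a ball of radius $r>0$, and put $\tau=nr^2/(4C_1d)$. Call a position $b$ *heavy* if $a_b>\tau$. Two strings that agree on all heavy positions have $\delta\le C_1d\tau$, so their distance is at most $r/2$. It therefore suffices to count the patterns that members of the ball show on the heavy positions.

A member of the ball differs from its center on a set $F$ with $\sum_{b\in F}a_b\le C_2nr^2=4C_1C_2d\tau$. So the number of patterns is at most
$$\sum_{F\subseteq\{b\text{ heavy}\}}\exp\Big(4C_1C_2d-\sum_{b\in F}\frac{a_b}\tau\Big)=e^{4C_1C_2d}\prod_{b\text{ heavy}}\big(1+e^{-a_b/\tau}\big).$$
Number the heavy positions $j=0,1,\dots$, starting from the last one. Then $a_b/\tau\ge e^{j/d}\ge j/d$. The product is thus at most $\exp\big(\sum_{j\ge0}e^{-j/d}\big)\le e^{d+1}$. Hence $e^{O(d)}$ balls of radius $r/2$ cover the ball. □

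## B. Unbounded overhead with two parameters

The following model is a version of the example of Cox (1958), in which a measuring instrument is chosen at random. Here there are many instruments, with very different precisions.

**Proposition** (Counting parameters does not suffice)

For every positive integer $N$, there are an exponential family with natural parameter space $\mathbb R^2$ and a compactly supported prior such that $\Delta_1\ge\frac16\log N-C$ at $n=1$.

**Proof**

An observation is a pair $(j,y)\in\{1,\dots,4N\}\times\mathbb R$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put $a_j=e^j$. For $(t,v)\in\mathbb R^2$, define
$$p_{t,v}(j,y)\propto\varphi(y)\exp\big(t\,a_jy-v\,a_j^2/2\big).$$
Completing the square gives $p_{t,v}(j,y)=\lambda_j\,\varphi(y-ta_j)$, where the probability vector $\lambda$ satisfies $\lambda_j\propto\exp((t^2-v)a_j^2/2)$. This vector is monotone in $j$. Hence $\lambda_j\le1/N$ for $N<j\le3N$.

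For the prior, draw $t$ uniformly from $[0,1]$ and set $v=t^2$. Then
$$M(j,y)=\frac{\Phi(y)-\Phi(y-a_j)}{4Na_j}.$$
Let $G=\{(j,y):N<j\le3N,\ 0\le y\le a_j\}$. On $G$ the numerator lies in $[1/3,1]$. Therefore $M(G)\ge1/6$, and on $G$ we have, for every $(t,v)$,
$$\frac{p_{t,v}(j,y)}{M(j,y)}\le5a_j\,e^{-(y-ta_j)^2/2}.$$

Fix $u>0$ and put $z_j=\log(5a_j/u)$. For each $j$, the ratio can exceed $u$ only on an interval of length $2\sqrt{2(z_j)_+}$. The left side of (15) is thus at most
$$\sum_j\frac{2\sqrt{2(z_j)_+}}{4Na_j}=\frac5{2Nu}\sum_je^{-z_j}\sqrt{2(z_j)_+}\le\frac C{Nu},$$
because consecutive $z_j$ differ by one. Prop. 6 with $\eta=C/N$ proves the claim for large $N$. For bounded $N$ it follows from $\Delta_1\ge0$. □
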